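# Direct Alignment with Heterogeneous Preferences Needs Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When all $n$ user types label every comparison, the policy that maximizes the average reward can be learned directly. Shirali et al. (2025) proved that a consistent loss must then ignore every sample on which the types disagree. We show that the obstacle is information-theoretic and that it survives approximation. Suppose each type gives $m$ Bradley–Terry labels per comparison, and only the optimal policy is known to lie in a small class. We identify a sharp accuracy threshold. As $n$ grows, one sample suffices for any error above it, while every algorithm needs $e^{\Theta(n)}$ samples for any error below it. In the limit of small error, we determine the minimax sample complexity up to an absolute constant and find its exact exponent. We also show that the best consistent loss is less efficient than averaging personalized rewards by a factor $e^{\Theta(n/m)}$.

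## 1 Introduction

People disagree about which responses are good, and a single policy has to serve all of them. A natural target is the policy that maximizes the average reward across user types. Direct preference optimization (DPO) [2] misses this target, and anonymous comparisons do not identify it [1, 3, 4].

Shirali et al. [1] asked what changes when each of the $n$ types labels every comparison. They found a consistent direct loss that uses only unanimous samples. Their main theorem [1, Theorem 6.2] says that, for $n>3$, every consistent loss depending on a sample's responses only through the policy and the reference policy discards all other samples.

That theorem constrains the form of exactly consistent losses. It does not bound the number of samples needed, and it leaves three ways out. One could accept a small bias, use an algorithm that does not minimize a per-sample loss, or ask each type for several labels. We determine how far each of these goes.

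We first allow $m$ labels per type and keep exact consistency. The best smooth loss is then a conditional likelihood, and we compute the exponential rate at which its information vanishes. Its variance exceeds that of averaging personalized rewards by a factor $e^{\Theta(n/m)}$. Keeping this factor bounded therefore requires, and only requires, $m=\Omega(n)$.

We then drop all restrictions on the algorithm. We retain the premise of direct alignment: the learner has a model for the optimal policy and none for the individual rewards. Our main result, Theorem 5.1, is a phase transition at the error $\epsilon_m(B)$ of the best degree-$m$ polynomial approximation to the logit, where $B$ bounds the reward differences. Above it, one sample is enough for large $n$. Below it, exponentially many are needed, even to choose between two known policies.

The lower bound needs a new construction, because the target is identifiable and the usual moment-matching argument does not apply. We generate the types' rewards one at a time, steering their average to an exact value in a way that the labels almost never reveal.

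In summary, the loss of efficiency found in [1] is exponential in the number of types. Neither a small bias, a different algorithm, nor a bounded number of extra labels removes it at high accuracy.

## 2 Preliminaries

There are $n\ge2$ equally represented user types, and type $u$ has reward $r(x,y;u)$ for response $y$ to prompt $x$. Let $\bar r$ be the average over types. Maximizing $\mathbb E_\pi[\bar r]-\beta D_{\rm KL}(\pi\,\|\,\pi_{\rm ref})$ gives $\pi^*\propto\pi_{\rm ref}\exp(\bar r/\beta)$.

The *induced reward* of a policy $\pi$ is $f=\beta\log(\pi/\pi_{\rm ref})$. For a pair $e=(y_1,y_2)$, put $h_e(f)=f(y_2)-f(y_1)$. A policy is optimal exactly when these differences match those of $\bar r$ [2].

**Preference Model.** The *profile* of a comparison is the vector $\Delta\in\mathbb R^n$ with $\Delta_u=r(x,y_2;u)-r(x,y_1;u)$. Its average is $\bar\Delta$. Each type gives $m\ge1$ independent labels, each favoring $y_2$ with probability $\sigma(\Delta_u)$, where $\sigma(t)=1/(1+e^{-t})$.

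A *sample* is the vector $K\in\{0,\dots,m\}^n$ of votes for $y_2$, which is sufficient for the labels. Writing $b_t$ for the $\mathrm{Binomial}(m,\sigma(t))$ mass function,

$$
P_\Delta(k)=\prod_u b_{\Delta_u}(k_u)=\frac{w(k)e^{\langle k,\Delta\rangle}}{Z(\Delta)},\qquad w(k)=\prod_u\binom m{k_u},\quad Z(\Delta)=\prod_u(1+e^{\Delta_u})^m .
$$

The data model of [1, Section 6] is the case $m=1$. We write $|k|=\sum_uk_u$, and $P_\nu=\int P_\Delta\,d\nu(\Delta)$ for a distribution $\nu$ over profiles.

## 3 Problem Formulation

We study two settings. The first restricts the learner to a loss. The second allows any algorithm.

**Direct Losses.** Fix a prompt with finitely many responses. Each sample compares a pair $e$ of distinct responses, drawn with probability $D_e>0$. Every unordered pair is listed at most once, and the pairs form a connected graph. Normalize induced rewards to vanish at one response.

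A *direct loss* is a function $l_e(k;f)$ that is twice continuously differentiable in $f$. It may depend on the pair and on the whole policy. It is *consistent* if the optimal induced reward $f^*$ minimizes the expected loss for all reward functions in a nonempty open set $\mathcal R$. This set may be bounded.

Let $A$ be the Hessian of the expected loss at $f^*$, and let $\Gamma=\mathbb E[\nabla l\,\nabla l^\top]$ there. When $A$ is invertible, the *asymptotic covariance* of the loss is the usual M-estimation matrix $A^{-1}\Gamma A^{-1}$ [11, Chapter 5].

**Learning with Only a Policy Model.** Now consider $N$ distinct prompts with two responses each. The learner knows that the average reward difference equals the same unknown $\theta$ at every prompt. Thus $\pi^*$ lies in a one-parameter class; with a uniform reference policy, $\pi^*(y_2\mid x)=\sigma(\theta/\beta)$. Each prompt has its own profile in

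$$
\mathcal H_\theta=\{\Delta\in[-B,B]^n:\bar\Delta=\theta\}.
$$

**Definition 3.1** (Sample complexity). $N^*(\epsilon)$ is the least $N\ge1$ for which some estimator, given one independent sample per prompt, satisfies $\Pr(|\hat\theta-\theta|\le\epsilon)\ge3/4$ for every $\theta$ and all profiles $\Delta^{(1)},\dots,\Delta^{(N)}\in\mathcal H_\theta$.

The estimator sees which type cast each vote, may be randomized, and may train auxiliary models. Lower bounds for this class also hold for any larger policy class.

## 4 The Cost of Consistent Direct Alignment

All proofs are in Appendix A.

### 4.1 The Best Consistent Loss

The *class* $[k]$ of an outcome consists of all outcomes $k+j\mathbf 1$ with $j\in\mathbb Z$. Moving within a class changes $\langle k,\Delta\rangle$ by a multiple of $n\bar\Delta$. Hence the law of $K$ given its class depends only on $\theta=\bar\Delta$:

$$
p_\theta(k)=\frac{w(k)e^{\theta|k|}}{\sum_{k'\in[k]}w(k')e^{\theta|k'|}}. \tag{1}
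$$

We call $-\log p_{h_e(f)}(k)$ the *conditional DPO* loss. It is convex in $f$, and for $m=1$ it is the unanimity loss of [1, Proposition 6.1]. Its information is

$$
I(\Delta)=\mathbb E_\Delta\operatorname{Var}\big(|K|\;\big|\;[K]\big)>0 .
$$

Conditioning to remove nuisance parameters is classical [8], and the next statement adapts Godambe's optimality theorem [9] to policies.

**Proposition 4.1.** *Let $\Lambda=\sum_eD_eI(\Delta_e)\nabla h_e\nabla h_e^\top$. At every reward function in $\mathcal R$, a consistent direct loss with invertible Hessian has asymptotic covariance at least $\Lambda^{-1}$ in the positive semidefinite order. Conditional DPO is consistent and attains this bound.*

The proof also recovers [1, Theorem 6.2], for all $n\ge2$ and with bounded rewards. When $m=1$, a sample with disagreement is alone in its class. By Eq. (5) below, its gradient is a label-independent term that averages to zero over pairs.

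### 4.2 How Much Information Remains

With two responses, the best asymptotic variance is $1/I(\Delta)$. To evaluate it, define

$$
M(t,\lambda)=\sum_{j=0}^{m-1}b_t(j)^{1-\lambda}b_t(j+1)^\lambda,\qquad
M(\Delta)=\min_{0\le\lambda\le1}\prod_uM(\Delta_u,\lambda),\qquad
\tau=\sum_u\frac1{m\,\sigma'(\Delta_u)} .
$$

Here $-\log M(\Delta)$ is the Chernoff information [12] between $K$ and $K-\mathbf 1$.

**Theorem 4.2.** *For all $n$, $m$ and $\Delta$,*

$$
\tfrac12\,n^2m^{-\sqrt n/2}M(\Delta)\le I(\Delta)\le m^2n^2M(\Delta). \tag{2}
$$

*Moreover,*

$$
I(\Delta)\ge\frac{n^2}{12(e^\tau-1)},\qquad\text{and}\qquad I(\Delta)\le3n^2e^{-n/(4m)}\ \text{ if }n\ge m. \tag{3}
$$

For fixed $m$, Eq. (2) gives the exact exponent at every profile. Eq. (3) describes the dependence on $m$.

As a benchmark, suppose the same comparison is sampled repeatedly. Estimating each $\Delta_u$ by maximum likelihood and averaging has asymptotic variance $\tau/n^2$. The variance of the best consistent loss is a multiple $R=n^2/(\tau I(\Delta))$ of this, and

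$$
\frac{e^{n/(4m)}}{3\tau}\le R\le12\,\frac{e^\tau-1}{\tau},
$$

where the left inequality assumes $n\ge m$. On $[-B,B]^n$ we have $4n/m\le\tau\le4\cosh^2(B/2)\,n/m$. So, for fixed $B$, the ratio is $e^{\Theta(n/m)}$ as $n/m\to\infty$. It is bounded exactly when $m=\Omega(n)$, and polynomial in $n$ exactly when $m=\Omega(n/\log n)$.

### 4.3 No Algorithm Does Better at High Accuracy

We now turn to Definition 3.1. Let

$$
I_B=\min_{\Delta\in[-B,B]^n}I(\Delta),\qquad \kappa_m(B)=\max_{|t|\le B,\ 0\le\lambda\le1}\big(-\log M(t,\lambda)\big).
$$

**Theorem 4.3.** *For all $n$, $m$ and $B$,*

$$
N^*(\epsilon)\le\Big\lceil\frac{440\max\{\epsilon^{-2},m^2n^2\}}{I_B}\Big\rceil,
\qquad
\liminf_{\epsilon\to0}\epsilon^2N^*(\epsilon)\ge\frac1{9I_B}.
$$

*Conditional DPO attains the upper bound. For fixed $m$, we have $1/I_B=\exp\big(\kappa_m(B)\,n+O(\sqrt n)\big)$. For $m=1$, we have $1\le n^2(1+e^B)^{-n}/I_B\le2$.*

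In the data model of [1], the minimax sample complexity as $\epsilon\to0$ is therefore

$$
\Theta\!\left(\frac{(1+e^B)^n}{n^2\epsilon^2}\right),
$$

with absolute constants. The unanimity loss is optimal among all algorithms in this limit.

## 5 Approximate Alignment with Maximum Annotator Information

The lower bound in Theorem 4.3 sends the error to zero before the number of types grows. It leaves open that a small fixed error is cheap. This section shows exactly which errors are.

### 5.1 A Sharp Threshold

Define

$$
\epsilon_m(B)=\min_{\deg p\le m}\ \max_{|t|\le B}\big|t-p(\sigma(t))\big|,
$$

where $p$ ranges over polynomials. This number is at most $B$. It is positive because $p(\sigma(t))$ is analytic and bounded on $\mathbb R$, so it cannot equal $t$ on an interval.

**Theorem 5.1** (Main theorem). *Fix $m\ge1$, $B>0$ and $\epsilon>0$.*

1. *If $\epsilon>\epsilon_m(B)$, then $N^*(\epsilon)=1$ for all large $n$.*
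2. *If $\epsilon<\epsilon_m(B)$, there is $c>0$ such that, for all large $n$,*
$$
e^{cn}\le N^*(\epsilon)\le e^{\kappa_m(B)\,n+O(\sqrt n)} .
$$

*For any fixed $\gamma\in(0,\epsilon_m(B))$, exponentially many samples are needed even if the learner knows that $\theta=\pm\gamma$ and only has to name the better response.*

Part 1 is the easy direction. The optimal polynomial has an unbiased estimator $\phi(K_u)$, and it suffices to minimize $\big(h-\frac1n\sum_u\phi(K_u)\big)^2$. Part 2 rests on the following lemma.

**Lemma 5.2.** *Fix $m$, $B$ and $0<\gamma<\epsilon_m(B)$. There is $c_0>0$ such that, for all large $n$, some distributions $\nu_+$ on $\mathcal H_\gamma$ and $\nu_-$ on $\mathcal H_{-\gamma}$ satisfy $\operatorname{TV}(P_{\nu_+},P_{\nu_-})\le e^{-c_0n}$.*

Moment matching gives two distributions for a single type that have opposite means and produce identically distributed votes. Drawing all types independently from one of them does not prove the lemma. The average would fluctuate from prompt to prompt, and $\pi^*$ would leave the policy class. Conditioning on the average in general changes the law of the votes.

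We instead switch between the two distributions according to the running sum of the rewards. The switching has no effect on the law of the votes, and it drives the sum toward its target. A coupling shows that, even given the votes, the remaining error has almost the same law under both targets. The last few types then cancel this error.

For one label per type, a simpler rule gives explicit constants and the right order of the exponent in $B$.

**Proposition 5.3.** *Let $m=1$, let $n$ be even, and let $B\ge8$ and $1/n\le\epsilon<B/8$. Then*

$$
\tfrac14\big(e^B/1024\big)^{n/16}\le N^*(\epsilon)\le\big\lceil880(1+e^B)^n\big\rceil .
$$

### 5.2 Implications for Biased Losses

Theorem 5.1 lets the profile vary across prompts. For convex direct losses, Lemma 5.2 also has a consequence when one comparison is sampled repeatedly.

Let $l(k;h)$ be convex and differentiable in $h$. Suppose that on $[-B,B]^n$ its expectation has minimizers, all at distance less than $\gamma$ from $\bar\Delta$. Then its gradient at the reference policy, $g(k)=\partial_hl(k;0)$, satisfies the hypothesis below.

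**Corollary 5.4.** *Fix $m$, $B$ and $0<\gamma<\epsilon_m(B)$. There is $c>0$ such that the following holds for all large $n$. If $\mathbb E_\Delta g<0$ on $\mathcal H_\gamma$ and $\mathbb E_\Delta g>0$ on $\mathcal H_{-\gamma}$, then some profile in $\mathcal H_\gamma\cup\mathcal H_{-\gamma}$ satisfies*

$$
(\mathbb E_\Delta g)^2\le e^{-cn}\,\mathbb E_\Delta g^2 .
$$

This is a robust form of [1, Theorem 6.2]. A convex loss with bias below the threshold may use every sample. At some profile, however, it takes exponentially many samples before the standard deviation of its averaged gradient falls below the size of its mean.

## 6 Related Work

The closest work is Shirali et al. [1], whose model and question we take up. Siththaranjan et al. [3] relate standard preference learning to Borda count, and Gölz et al. [4] bound its distortion. Aouad et al. [5] recover the ordering of average utilities when heterogeneity is symmetric, which we do not assume.

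Aiyer and Shao [6] show that $\Theta(\log(1/\epsilon))$ repeated comparisons per independently sampled user and task are necessary and sufficient for ranking. They use polynomial approximation of the logit and moment matching. These ideas underlie part 1 of Theorem 5.1 and the first step of Lemma 5.2, and go back to functional estimation [13, 14]. With too few repetitions, their target is not identifiable. Ours is identifiable for every $m$, and the question is how many samples it takes.

Definition 3.1 is an incidental-parameter problem [7]. Conditional likelihood and its asymptotic optimality in such problems are due to Andersen [8], Godambe [9] and Lindsay [10]. Proposition 4.1 and the small-$\epsilon$ lower bound follow their approach. The contraction argument in Lemma 5.2 follows Hairer and Mattingly [15]. Our contributions are the evaluation of the information in $n$ and $m$, the steering construction, and the lower bounds at fixed accuracy.

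## 7 Discussion and Conclusion

The cost of direct alignment depends sharply on the accuracy sought. With many types, errors above $\epsilon_m(B)$ are cheap, and a few more labels per type lower this threshold quickly [6]. Errors below it are exponentially expensive. Exact consistency at bounded relative cost needs a number of labels per type proportional to the number of types.

Shirali et al. suggest averaging personalized reward models when those can be learned. Theorem 5.1 shows that some such assumption is essential. In our hard instances the individual rewards have no structure across prompts, and no auxiliary model helps.

Two questions remain open. At a fixed error below the threshold, we determine the exponent only up to a constant factor that depends on $m$, $B$ and $\epsilon$. We also do not treat the boundary case $\epsilon=\epsilon_m(B)$.

## References

1. A. Shirali, A. Nasr-Esfahany, A. Alomar, P. Mirtaheri, R. Abebe, A. Procaccia. Direct alignment with heterogeneous preferences. arXiv:2502.16320, 2025.
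2. R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
3. A. Siththaranjan, C. Laidlaw, D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
4. P. Gölz, N. Haghtalab, K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
5. A. Aouad, A. El Gadarri, V. Farias. The sign estimator: LLM alignment in the face of choice heterogeneity. arXiv:2510.23965, 2025.
6. S. Aiyer, H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
7. J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
8. E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B*, 1970.
9. V. P. Godambe. Conditional likelihood and unconditional optimum estimating equations. *Biometrika*, 1976.
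10. B. G. Lindsay. Efficiency of the conditional score in a mixture setting. *Ann. Statist.*, 1983.
11. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
12. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
13. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
14. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
15. M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

## A Missing Proofs

### A.1 Two Tools

**Lemma A.1.** *For every $\Delta$, the functions $v\mapsto P_{\Delta+v}(\mathcal C)$, one for each class $\mathcal C$, are linearly independent on every neighborhood of $0$ in $\mathbf 1^\perp$.*

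*Proof.* For $v\perp\mathbf 1$ and any $k\in\mathcal C$,

$$
P_{\Delta+v}(\mathcal C)=P_\Delta(\mathcal C)\,e^{\langle k,v\rangle}Z(\Delta)/Z(\Delta+v).
$$

Different classes give different linear forms $\langle k,\cdot\rangle$ on $\mathbf 1^\perp$. Exponentials of distinct linear forms are linearly independent on any open set. ∎

We also use Le Cam's two-point method. Let $\nu,\nu'$ be distributions on $\mathcal H_\theta,\mathcal H_{\theta'}$ with $|\theta-\theta'|>2\epsilon$, and draw the prompts' profiles independently from one of them. An $\epsilon$-accurate estimator tells the two cases apart with probability at least $3/4$ under each. Hence, for $N=N^*(\epsilon)$,

$$
\tfrac12\le\operatorname{TV}\big(P_\nu^{\otimes N},P_{\nu'}^{\otimes N}\big)\le N\operatorname{TV}(P_\nu,P_{\nu'}). \tag{4}
$$

### A.2 Proof of Proposition 4.1

**Step 1: The gradient on each class.** Fix $r\in\mathcal R$ with optimal induced reward $f$. Let $g_e(k)$ be one coordinate of $\nabla l_e(k;f)$, and put $G_e(\Delta)=\mathbb E_\Delta g_e$. Consistency gives $\sum_eD_eG_e(\Delta_e)=0$ for every reward function in $\mathcal R$ with the same average as $r$.

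Fix $e=(y_1,y_2)$ and $v\perp\mathbf 1$. Subtract $sv$ from the types' rewards for $y_1$, and add $tv$ to their rewards for $y_2$. The identity persists for small $s,t$, and only the term $G_e(\Delta_e+(s+t)v)$ involves both variables. Applying $\partial_s\partial_t$ shows that $t\mapsto G_e(\Delta_e+tv)$ is affine near $0$. This function is analytic and bounded on $\mathbb R$, so it is constant.

Thus $G_e$ is constant on $\Delta_e+\mathbf 1^\perp$. By Eq. (1) and Lemma A.1, the conditional mean of $g_e$ on every class equals this constant. So there are vectors $c_e(f)$ with

$$
\sum_{k\in\mathcal C}p_{h_e(f)}(k)\,\nabla l_e(k;f)=c_e(f)\ \text{ for every class }\mathcal C,\qquad\sum_eD_ec_e(f)=0. \tag{5}
$$

This holds on the open set of optimal induced rewards arising from $\mathcal R$.

**Step 2: The covariance bound.** Fix the true reward function. Multiply the first identity in Eq. (5) by $D_eP_{\Delta_e}(\mathcal C)$ and sum over $e$ and $\mathcal C$. The result is zero for all $f$ near $f^*$. Differentiating at $f^*$ gives $A+\mathbb E[\nabla l\,s^\top]=0$, where

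$$
s=\nabla\log p_{h_e(f)}(K)\big|_{f=f^*}=\big(|K|-\mathbb E[\,|K|\mid[K]\,]\big)\nabla h_e .
$$

We have $\mathbb E[ss^\top]=\Lambda$, which is positive definite because the graph is connected. The second-moment matrix of $\nabla l+A\Lambda^{-1}s$ equals $\Gamma-A\Lambda^{-1}A$ and is positive semidefinite. Hence $A^{-1}\Gamma A^{-1}\succeq\Lambda^{-1}$.

For conditional DPO, the expected loss is convex, its gradient vanishes at $f^*$, and $A=\Gamma=\Lambda$. ∎

### A.3 Proof of Theorem 4.2

Write $P=P_\Delta$, extended by zero to $\mathbb Z^n$. Within a class, write $K=k^0+J\mathbf 1$, so that $I=n^2\,\mathbb E\operatorname{Var}(J\mid[K])$.

The conditional law $(q_j)$ of $J$ lives on at most $m+1$ consecutive integers. It is log-concave, being proportional to a product of log-concave sequences. With $q^*=\max_jq_j$, unimodality gives $\sum_j\min(q_j,q_{j+1})=1-q^*$. Averaging over classes,

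$$
\mathbb E[1-q^*]=\mathcal O:=\sum_k\min\{P(k),P(k+\mathbf 1)\}=1-\operatorname{TV}(K,K-\mathbf 1). \tag{6}
$$

**Proof of Eq. (2).** Let $J'$ be a conditionally independent copy of $J$. Given the class, $\operatorname{Var}J\ge\frac12\Pr(J\ne J')\ge\frac12(1-q^*)$. Centering at a mode gives $\operatorname{Var}J\le m^2(1-q^*)$. Therefore

$$
\tfrac12n^2\mathcal O\le I\le m^2n^2\mathcal O .
$$

A minimum is at most a weighted geometric mean, so $\mathcal O\le M(\Delta)$.

For the reverse bound, let $\lambda$ attain $M(\Delta)$. Consider the product law $\tilde P(k)=P(k)^{1-\lambda}P(k+\mathbf 1)^\lambda/M(\Delta)$ on $\{0,\dots,m-1\}^n$, and put

$$
S=\log\frac{P(k+\mathbf 1)}{P(k)}=\sum_u\Big(\Delta_u+\log\frac{m-k_u}{k_u+1}\Big).
$$

With $S^\pm$ the positive and negative parts of $S$,

$$
\mathcal O=M(\Delta)\,\tilde{\mathbb E}\exp\big(-\lambda S^+-(1-\lambda)S^-\big).
$$

Optimality of $\lambda$ gives $\tilde{\mathbb E}S=0$ if $0<\lambda<1$, $\tilde{\mathbb E}S\ge0$ if $\lambda=0$, and $\tilde{\mathbb E}S\le0$ if $\lambda=1$. In every case,

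$$
\tilde{\mathbb E}[\lambda S^++(1-\lambda)S^-]\le\tfrac12\tilde{\mathbb E}|S-\tilde{\mathbb E}S|\le\tfrac12\sqrt n\log m,
$$

because the summands of $S$ are independent and each has range $2\log m$. Jensen's inequality gives $\mathcal O\ge m^{-\sqrt n/2}M(\Delta)$.

**Upper bound in Eq. (3).** Put $\rho_d(t)=\sum_j\sqrt{b_t(j)b_t(j+d)}$. We have $\operatorname{Var}J=\sum_{d\ge1}d^2\sum_jq_jq_{j+d}$ and $q_jq_{j+d}\le\frac12\sqrt{q_jq_{j+d}}$. Averaging over classes gives

$$
I\le\frac{n^2}2\sum_{d=1}^md^2\prod_u\rho_d(\Delta_u).
$$

Let $b_t^{(i)}$ be the binomial mass function with $i$ trials. Expanding the coefficients shows that

$$
b_t(j)\,b_t(j+d)=\frac{m!^2}{(m-d)!\,(m+d)!}\;b_t^{(m-d)}(j)\,b_t^{(m+d)}(j+d).
$$

By Cauchy–Schwarz,

$$
\rho_d(t)^2\le\frac{m!^2}{(m-d)!\,(m+d)!}=\prod_{i=1}^d\Big(1-\frac{2i-1}{m+i}\Big)\le e^{-d^2/(2m)} .
$$

For $n\ge m$ it follows that

$$
I\le\frac{n^2}2\,e^{-n/(4m)}\sum_{d\ge1}d^2e^{-(d^2-1)/4},
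$$

and the last sum is less than $5$.

**Lower bound in Eq. (3).** Adding an independent uniform variable on $[0,1]$ to $J$ produces a density bounded by $q^*$. Such a density has variance at least $1/(12q^{*2})$. Thus $\operatorname{Var}J\ge(q^{*-2}-1)/12$.

Let $\rho=\prod_u\rho_1(\Delta_u)$, the Hellinger affinity of $K$ and $K-\mathbf 1$. Jensen's inequality, Eq. (6) and the standard bound $\operatorname{TV}^2\le1-\rho^2$ give

$$
I\ge\frac{n^2}{12}\big((1-\mathcal O)^{-2}-1\big)\ge\frac{n^2}{12(\rho^{-2}-1)} .
$$

For $X\sim\mathrm{Binomial}(m-1,\sigma(t))$,

$$
\rho_1(t)=m\sqrt{\sigma'(t)}\;\mathbb E\big[((X+1)(m-X))^{-1/2}\big],\qquad
\mathbb E[(X+1)(m-X)]=(m-1)(m-2)\sigma'(t)+m .
$$

Jensen's inequality yields $\rho_1(t)^{-2}\le1+1/(m\sigma'(t))$. Hence $\rho^{-2}\le e^\tau$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** Let $\psi_{\mathcal C}(h)$ be the mean of $|K|$ under $p_h$ on the class $\mathcal C$. Its derivative $\psi_{\mathcal C}'(h)$ is the corresponding variance. The summed conditional DPO loss is convex in $h$, with derivative $-S(h)$, where

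$$
S(h)=\sum_{i=1}^N\big(|K_i|-\psi_{[K_i]}(h)\big).
$$

Put $\delta=\min\{\epsilon,1/(mn)\}$. If $S(\theta+\delta)<0<S(\theta-\delta)$, then minimizers exist and all lie within $\delta$ of $\theta$.

On a class, $|K|$ varies by at most $mn$. So $p_{\theta+t}/p_\theta\in[e^{-1},e]$ for $|t|\le\delta$. A variance is a minimum of mean squared deviations, so also $\psi'_{\mathcal C}(\theta+t)/\psi'_{\mathcal C}(\theta)\in[e^{-1},e]$ on every class with more than one point. With $T=\sum_iI(\Delta^{(i)})\ge NI_B$, we obtain

$$
\mathbb ES(\theta+\delta)\le-\delta T/e,\qquad
\operatorname{Var}S(\theta+\delta)\le\sum_i\mathbb E\big(|K_i|-\psi_{[K_i]}(\theta+\delta)\big)^2\le e^2T .
$$

The same bounds hold at $\theta-\delta$, with the sign of the mean reversed. By Chebyshev's inequality, the failure probability is at most $2e^4/(\delta^2NI_B)$. This proves the claim, since $8e^4<440$.

**Lower bound.** Fix $\eta>0$, and choose $\Delta$ in the open cube with $I(\Delta)<(1+\eta)I_B$. Put $\theta=\bar\Delta$, and let $q$ be the number of classes.

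By Lemma A.1, there are profiles $\Delta^1,\dots,\Delta^q\in\mathcal H_\theta$ arbitrarily close to $\Delta$ whose class distributions form a basis of $\mathbb R^q$. Take them in the open cube with $I(\Delta^j)<(1+\eta)I_B$. Let $Q$ be the average of their class distributions.

For small $t$, the class distributions of the profiles $\Delta^j+t\mathbf 1$ still form a basis. The coefficients of $Q$ in this basis sum to one and are close to $1/q$. They therefore define a distribution $\nu_t$ on $\mathcal H_{\theta+t}$, and $P_{\nu_t}(k)=Q([k])\,p_{\theta+t}(k)$. Consequently,

$$
D_{\rm KL}(P_{\nu_0}\|P_{\nu_t})=\frac{t^2}{2q}\sum_jI(\Delta^j)+O(t^3).
$$

Take $t=3\epsilon$. Eq. (4) and Pinsker's inequality give $N^*(\epsilon)\,D_{\rm KL}(P_{\nu_0}\|P_{\nu_t})\ge1/2$. Let $\epsilon\to0$ and then $\eta\to0$.

**The exponent.** Exchanging the two minimizations shows that $\min_{\Delta\in[-B,B]^n}M(\Delta)=e^{-n\kappa_m(B)}$. Now apply Eq. (2). For $m=1$, we have $M(t,\lambda)=\sigma(-t)^{1-\lambda}\sigma(t)^\lambda$, so $\kappa_1(B)=\log(1+e^B)$. ∎

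### A.5 Proof of Lemma 5.2

All constants below depend only on $m$, $B$ and $\gamma$. Write $\epsilon_m=\epsilon_m(B)$.

**Step 1: Two distributions for one type.** Let $\mathcal W=\operatorname{span}\{1,\sigma,\dots,\sigma^m\}\subset C[-B,B]$. The function $t$ is at distance $\epsilon_m$ from $\mathcal W$. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one that annihilates $\mathcal W$ and integrates $t$ to $\epsilon_m$.

This measure annihilates constants, so it equals $(\xi_+-\xi_-)/2$ for probability measures $\xi_\pm$. These agree on $\mathcal W$, and their means differ by $2\epsilon_m$. Their reflections $\check\xi_\pm$ under $t\mapsto-t$ also agree on $\mathcal W$, because $\sigma(-t)=1-\sigma(t)$.

Choose $\alpha\in(0,1)$ with $a:=(1-\alpha)\epsilon_m>\gamma$, and set

$$
\mu_\pm=(1-\alpha)\,\frac{\xi_\pm+\check\xi_\mp}2+\alpha\,\mathrm{Unif}[-B,B].
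$$

The means of $\mu_\pm$ are $\pm a$. Each function $t\mapsto b_t(j)$ lies in $\mathcal W$, so both distributions give the same law $Q$ to a type's vote count.

**Step 2: Steering.** From a starting state $R_0\in\mathbb R$, repeat the following for $u=1,2,\dots$.

- Draw $\Delta_u$ from $\mu_+$ if $R_{u-1}<0$, and from $\mu_-$ otherwise.
- Set $R_u=R_{u-1}+\Delta_u$.
- Draw $K_u\sim b_{\Delta_u}$.

The rewards evolve without reference to the votes. So, given all rewards, the votes are independent binomials, as the preference model requires. On the other hand, $K_u$ has law $Q$ given everything before step $u$. Hence *the votes are i.i.d. with law $Q$ from every starting state*.

Choose $\eta\in(0,1/2)$ and $\lambda>0$ such that $(1-2\eta)(a-\lambda B^2/2)\ge\gamma$. Put

$$
V(r)=e^{\lambda|r|},\qquad \varrho=e^{-\lambda(a-\lambda B^2/2)}<1,\qquad C_0=\frac{e^{2\lambda B}}{1-\varrho}.
$$

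If $|r|\ge B$, one step changes $|r|$ by a variable in $[-B,B]$ with mean $-a$. Hoeffding's lemma then gives $\mathbb E_rV(R_1)\le\varrho V(r)$. If $|r|<B$, then $V(R_1)\le e^{2\lambda B}$. By iteration,

$$
\mathbb E_rV(R_u)\le\varrho^uV(r)+C_0 . \tag{7}
$$

In particular, by the choice of $\eta$ and $\lambda$,

$$
\mathbb E_{\pm n\gamma}V(R_u)\le1+C_0\qquad\text{for all }u\ge(1-2\eta)n. \tag{8}
$$

**Step 3: A coupling with identical votes.** Put $S_0=4C_0/(1-\varrho)$ and $H=\lambda^{-1}\log S_0$. Choose an integer $L\ge2$ with $LB>H+1$. Let $\Pi_r$ be the joint law of $(K_1,\dots,K_L,R_L)$ from state $r$.

At each step, the conditional law of $(K_u,\Delta_u)$ dominates $\alpha\sigma(-B)^m\,\delta_0\otimes\mathrm{Unif}[-B,B]$. The density of a sum of $L$ such uniform variables is bounded below on $[-H-1,H+1]$. So there is $\zeta\in(0,1)$ with

$$
\Pi_r\ge\zeta\;\delta_{(0,\dots,0)}\otimes\mathrm{Unif}[-1,1]\qquad\text{whenever }|r|\le H. \tag{9}
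$$

Two laws on (votes, state) with the same vote marginal can be coupled by drawing the votes once and then drawing each state from its own conditional law. Call this the *shared-vote coupling*. For states $r,r'$, put $S=V(r)+V(r')$, and couple one block of $L$ steps as follows.

- If $r=r'$, use the same draw for both copies.
- If $r\ne r'$ and $S>S_0$, use the shared-vote coupling of $\Pi_r$ and $\Pi_{r'}$.
- If $r\ne r'$ and $S\le S_0$, then $|r|,|r'|\le H$. With probability $\zeta$, give both copies the same draw from the common measure in Eq. (9). Otherwise, use the shared-vote coupling of the normalized remainders, whose vote marginals are again equal.

In all cases the votes coincide. Given the joint past, each copy's next block has law $\Pi$ started from its own state. So each copy is a correct realization of the process in Step 2.

Put $\omega=\zeta/(4C_0)$ and $\Phi(r,r')=\mathbf 1\{r\ne r'\}(1+\omega S)$. By Eq. (7), the expectation of $S$ after one block is at most $\varrho S+2C_0$. For $r\neq r'$, the expectation of $\Phi$ after one block is therefore at most

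$$
\begin{cases}
1-\zeta+\omega(\varrho S+2C_0)=1-\zeta/2+\varrho\,\omega S, & S\le S_0,\\[3pt]
1+\omega(\varrho S+2C_0)\le1+\frac{1+\varrho}2\,\omega S, & S>S_0 .
\end{cases}
$$

Each block thus multiplies $\mathbb E\Phi$ by at most

$$
\vartheta=\max\Big\{1-\frac\zeta2,\ \varrho,\ \frac{1+\frac{1+\varrho}2\omega S_0}{1+\omega S_0}\Big\}<1 .
$$

**Step 4: Reaching the exact average.** Start two copies at $R_0^\pm=\mp n\gamma$. Run the first $u_0=\lceil(1-2\eta)n\rceil$ steps under the shared-vote coupling. By Eq. (8), at that time $\mathbb E\Phi\le C_1:=1+2\omega(1+C_0)$.

Then run $\lfloor\eta n/L\rfloor$ coupled blocks, ending at time $n'$. We have $n-n'\ge\eta n-1$, which is positive for large $n$. All votes so far agree, and

$$
\Pr(R^+_{n'}\ne R^-_{n'})\le C_1\vartheta^{\lfloor\eta n/L\rfloor}.
$$

Complete each profile by setting $\Delta^\pm_u=-R^\pm_{n'}/(n-n')$ for $u>n'$. Its coordinates then sum to exactly $-R_0^\pm=\pm n\gamma$. If $R^+_{n'}=R^-_{n'}$, the remaining rewards coincide, and we give both copies the same remaining votes.

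A completed profile leaves $[-B,B]^n$ only if $|R^\pm_{n'}|>B(n-n')$. By Eq. (8) and Markov's inequality, this has probability at most $(1+C_0)e^{-\lambda B(\eta n-1)}$. In that event, replace the profile by $\pm\gamma\mathbf 1$ and redraw its votes.

Let $\nu_\pm$ be the resulting law of the profile. It is supported on $\mathcal H_{\pm\gamma}$, and

$$
\operatorname{TV}(P_{\nu_+},P_{\nu_-})\le C_1\vartheta^{\lfloor\eta n/L\rfloor}+2(1+C_0)e^{-\lambda B(\eta n-1)} .
$$

This is at most $e^{-c_0n}$ for some $c_0>0$ and all large $n$. ∎

### A.6 Proof of Theorem 5.1

For part 1, let $p$ attain $\epsilon_m(B)$. The Bernstein polynomials of degree $m$ form a basis, so some $\phi:\{0,\dots,m\}\to\mathbb R$ satisfies $\sum_jb_t(j)\phi(j)=p(\sigma(t))$ for all $t$. The estimator $\frac1n\sum_u\phi(K_u)$ has bias at most $\epsilon_m(B)$ and variance at most $\max_j\phi(j)^2/n$. Chebyshev's inequality proves the claim.

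For part 2, choose $\gamma\in(\epsilon,\epsilon_m(B))$. Lemma 5.2 and Eq. (4) give $N^*(\epsilon)\ge\frac12e^{c_0n}$. The same two-point argument applies to any test of $\theta=\gamma$ against $\theta=-\gamma$, which proves the final assertion. The upper bound follows from Theorem 4.3. ∎

### A.7 Proof of Proposition 5.3

The upper bound is Theorem 4.3. For the lower bound, let $\Delta^0$ give reward difference $-B/2$ to half of the types and $B/2$ to the rest. Put $\gamma=B/8$.

To reach average $-\gamma$, keep the positive types fixed and process the negative ones in order. Maintain a deficit $D$, initially $n\gamma$. At each step, put $t=\min\{D,B/2\}$. Set $\Delta_u=0$ with probability $p$, which we call a *failure*, and set $\Delta_u=-B/2-t$ otherwise. Choose $p$ so that

$$
p/2+(1-p)\,\sigma(-B/2-t)=\sigma(-B/2).
$$

Then $0\le p\le2e^{-B/2}$. Add $\Delta_u+B/2$ to $D$. Each vote has the same conditional law as under $\Delta^0$, so the sample has law exactly $P_{\Delta^0}$.

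The deficit is never negative, and it stays at zero once it gets there. In that case the final average is $-\gamma$. If it never gets there, every step other than a failure lowers it by $B/2$. The number $F$ of failures then satisfies

$$
n\gamma+FB/2-(n/2-F)B/2>0,
$$

that is, $F>n/8$. By a union bound over sets of failing steps, this has probability at most

$$
\delta:=2^{n/2}\big(2e^{-B/2}\big)^{n/8}=\big(1024\,e^{-B}\big)^{n/16}.
$$

In that event, replace the profile by $-\gamma\mathbf 1$. This gives $\nu_-$ on $\mathcal H_{-\gamma}$ with $\operatorname{TV}(P_{\nu_-},P_{\Delta^0})\le\delta$. The mirror construction on the positive types gives $\nu_+$ on $\mathcal H_\gamma$ with the same bound. Eq. (4) yields $N^*(\epsilon)\ge1/(4\delta)$. ∎

### A.8 Proof of Corollary 5.4

Take $c_0$ and $\nu_\pm$ from Lemma 5.2. Choose an integer $L\ge4mB^2/c_0$, and put $c=c_0/(4(L+1))$ and $\delta=e^{-cn/2}$. Let $W(\Delta)=(\mathbb E_\Delta g^2)^{1/2}$, which is positive. Suppose, for a contradiction, that $|\mathbb E_\Delta g|>\delta W(\Delta)$ throughout $\mathcal H_\gamma\cup\mathcal H_{-\gamma}$.

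The second derivative of $m\log(1+e^t)$ is at most $m/4$. Hence, when $\|\Delta'-\Delta\|_\infty\le2B/L$,

$$
\sum_k\frac{P_{\Delta'}(k)^2}{P_\Delta(k)}=\frac{Z(2\Delta'-\Delta)\,Z(\Delta)}{Z(\Delta')^2}\le e^{nmB^2/L^2}.
$$

If $\Delta'\in\mathcal H_{\pm\gamma}$, Cauchy–Schwarz gives

$$
\delta W(\Delta')\le|\mathbb E_{\Delta'}g|\le e^{nmB^2/(2L^2)}\,W(\Delta).
$$

Each set $\mathcal H_{\pm\gamma}$ is convex, so any two of its points are joined by $L$ such steps. With $W_\pm=\max_{\mathcal H_{\pm\gamma}}W$, it follows that

$$
|\mathbb E_\Delta g|\ge\delta^{L+1}e^{-nmB^2/(2L)}\,W_\pm\ge e^{-c_0n/4}\,W_\pm\qquad\text{on }\mathcal H_{\pm\gamma}.
$$

The means have opposite signs on the two sets. Averaging over $\nu_\pm$ and applying Cauchy–Schwarz once more,

$$
e^{-c_0n/4}(W_++W_-)\le\sum_k\big|P_{\nu_+}(k)-P_{\nu_-}(k)\big|\,|g(k)|\le\sqrt{2e^{-c_0n}}\,(W_++W_-).
$$

This is false for large $n$. ∎
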